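# A Short Proof of the Polynomial Divergence Identity in Message Passing algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Message passing algorithms for compressed sensing need the divergence of their denoiser at every iteration. Skuratovs and Davies showed that, in the large system limit, this divergence is a root of a quadratic polynomial with observable coefficients. Their proof imports a conditional model of the next error vector from the theory of State Evolution. We give a short proof from first principles. The iterates lie in a sum of two orthogonal subspaces, one Gaussian in the signal basis and one Gaussian in the singular basis of the measurement matrix, and the errors alternate between them. The argument inverts no Gram matrix and gives almost sure convergence for non-separable Lipschitz denoisers, with no non-degeneracy condition. The other two theorems of that paper follow as corollaries.

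## I. Introduction

We study the recovery of a signal $\mathbf x\in\mathbb R^N$ from

$$\mathbf y=\mathbf A\mathbf x+\mathbf w, \tag{1}$$

where $\mathbf A\in\mathbb R^{M\times N}$ is a known random matrix and $\mathbf w\sim\mathcal N(\mathbf 0,v_w\mathbf I_M)$ is independent noise. Scalable Message Passing (SMP) algorithms approach this problem by alternating a linear step with a denoiser. The family contains Approximate Message Passing (AMP) [2], Orthogonal AMP (OAMP) [3], Vector AMP (VAMP) [4], its conjugate gradient variants CG-VAMP and WS-CG-VAMP [5], [6], and Convolutional AMP (CAMP) [7].

Each of these algorithms needs the divergence of the denoiser, and the usual Monte Carlo estimate [8] costs an extra call to it. The main result of Skuratovs and Davies [1, Theorem 2] avoids that call by showing that the divergence asymptotically solves an explicit quadratic equation.

The hypotheses of that theorem describe the errors up to iteration $t$. Its conclusion concerns the action of $\mathbf A$ on the *next* error, which itself depends on $\mathbf A$. The proof in [1] regresses this error on all earlier ones and takes its conditional law from the State Evolution (SE) theorem of Takeuchi [9]. Most of the work lies in that theorem, a joint induction on conditional laws, strong laws and eigenvalues of Gram matrices, stated for separable maps. Non-separable denoisers are treated in [10] for VAMP and in [11] for AMP, where singular Gram matrices require an additional perturbation argument.

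Our proof cites no SE theorem and no lemma of [1]. It needs the law of one column of a Haar matrix and the fact that uncorrelated jointly Gaussian vectors are independent. Derivatives of the denoiser enter only in the last step, through an almost sure form of Stein's lemma [17], which we also prove.

Several ingredients are known. Revealing a random matrix one product at a time is the idea behind the conditioning technique [12], [4]. The orthonormal form used in Lemma 1 is essentially Lu's Householder Dice construction [13], and related representations underlie the SE proofs in [14], [15]. The principle that orthogonality of errors drives SE comes from the OAMP literature [3], [16]. The change of variables in Lemma 3 is classical [18] and is used for divergence bounds in [19, Appendix B]; see also [20]. Our contribution is to combine the splitting in Lemma 1 with Lemma 2, which removes the need to track regression coefficients, covariances or their inverses.

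### A. Notations

All objects are sequences indexed by $N$, and the iteration $t$ is fixed. For vectors in $\mathbb R^N$ or $\mathbb R^M$ we set $\langle\mathbf p,\mathbf v\rangle=\frac1N\mathbf p^T\mathbf v$ and $|\mathbf p|^2=\langle\mathbf p,\mathbf p\rangle$. Orthonormality refers to this inner product. Likewise, $\operatorname{tr}=\frac1N\operatorname{Tr}$.

A vector or scalar is *bounded* if $\limsup_N|\cdot|<\infty$ almost surely. For matrices we use the operator norm. We write $\mathbf p\simeq\mathbf v$ if $|\mathbf p-\mathbf v|\to0$ almost surely, and similarly for scalars. For a subspace $\mathcal G$ with orthogonal projector $\mathbf\Pi_{\mathcal G}$, the notation $\mathbf p\in_\infty\mathcal G$ means $\mathbf p\simeq\mathbf\Pi_{\mathcal G}\mathbf p$.

## II. Background on SMP algorithms

### A. OAMP-based and AMP-based algorithms

Let $\mathbf g_D$ be the denoiser and $\alpha_\tau=\frac1N\nabla\cdot\mathbf g_D(\mathbf r_\tau)$ its divergence. The algorithms of [1] start from $\mathbf s_0=\mathbf 0$ and alternate a linear block

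$$\mathbf r_\tau=\sum_{k\le\tau}\Big(\kappa_{\tau k}\mathbf s_k+\mathbf A^T\mathbf F_{\tau k}(\mathbf y-\mathbf A\mathbf s_k)\Big),\qquad \sum_{k\le\tau}\kappa_{\tau k}=1, \tag{2}$$

with a denoising block

$$\mathbf s_{\tau+1}=\begin{cases}C_\tau\big(\mathbf g_D(\mathbf r_\tau)-\alpha_\tau\mathbf r_\tau\big)&\text{(OAMP-based)},\\ \mathbf g_D(\mathbf r_\tau)&\text{(AMP-based)}.\end{cases} \tag{3}$$

Each *filter* $\mathbf F_{\tau k}$ is a finite linear combination of powers of $\mathbf\Lambda=\mathbf A\mathbf A^T$ and of $\mathbf W_\tau^{-1}$. Here $\mathbf W_\tau=v_w\mathbf I+v_{q_\tau}\mathbf\Lambda$, with $v_{q_\tau}$ as in (5) below.

Matched filter OAMP (MF-OAMP), VAMP and CG-VAMP use the special case

$$\mathbf r_\tau=\mathbf s_\tau+\gamma_\tau^{-1}\mathbf A^T\boldsymbol\mu_\tau,\qquad \boldsymbol\mu_\tau=\mathbf F_\tau(\mathbf y-\mathbf A\mathbf s_\tau),\qquad \gamma_\tau\simeq\operatorname{tr}(\mathbf\Lambda\mathbf F_\tau). \tag{4}$$

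Their filters are, respectively, $\mathbf I$, $\mathbf W_\tau^{-1}$, and the polynomial approximation of $\mathbf W_\tau^{-1}$ given by a fixed positive number of CG steps. For WS-CG-VAMP, AMP and CAMP, unrolling the warm starts or the residual recursion gives (2) with polynomial filters.

The scalar coefficients in (2) and (3), including those of the filters, may depend on the iterates. As is implicit in [1], they are bounded, and so is $\mathbf W_\tau^{-1}$ where it is used.

### B. Error dynamics

We need only the following parts of the assumptions of [1].

**Assumption 1:** $N\to\infty$ with $M/N=\delta$ fixed.

**Assumption 2:** In the SVD $\mathbf A=\mathbf U\mathbf S\mathbf V^T$, the matrix $\mathbf V$ is Haar distributed and independent of the *data* $(\mathbf x,\mathbf w,\mathbf U,\mathbf S)$. The matrix $\mathbf S$ is bounded and $\operatorname{tr}\mathbf\Lambda=1$.

**Assumption 3:** $\mathbf g_D$ is Lipschitz with a constant independent of $N$, the vector $\mathbf g_D(\mathbf x)$ is bounded, and $|\mathbf x|^2\simeq v_x<\infty$.

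Boundedness of $\mathbf S$ is how we read the compact support condition of [1]. Some control of outliers is needed there too: one eigenvalue of order $N$ prevents $|\mathbf A\mathbf p|^2$ from concentrating even for an independent Gaussian $\mathbf p$.

The errors are $\mathbf h_\tau=\mathbf r_\tau-\mathbf x$ and $\mathbf q_\tau=\mathbf s_\tau-\mathbf x$, so $\mathbf q_0=-\mathbf x$. For AMP-based algorithms, the orthogonality below is meant for the corrected error $\mathbf q_\tau=\mathbf s_\tau-\mathbf x-\alpha_{\tau-1}\mathbf h_{\tau-1}$, $\tau\ge1$, as in [9]. Our proof works with either definition. The hypotheses of [1, Theorem 2] include

$$|\mathbf h_\tau|^2\simeq v_{h_\tau},\qquad |\mathbf q_\tau|^2\simeq v_{q_\tau},\qquad \langle\mathbf h_\tau,\mathbf q_k\rangle\simeq0\qquad(\tau,k\le t), \tag{5}$$

$$\mathbf h_t\sim\mathcal N(\mathbf 0,v_{h_t}\mathbf I_N)\ \text{ independently of }\mathbf x. \tag{6}$$

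They also include Gaussianity of $\mathbf V^T\mathbf q_\tau$ and its decorrelation from $\mathbf w$, which we do not assume.

Call a vector *computable* if it is obtained from the data by a fixed finite sequence of multiplications of vectors by $\mathbf V$ or $\mathbf V^T$, with arbitrary measurable operations in between. Call $\mathbf v$ a *regular function* of $\mathbf p_1,\dots,\mathbf p_k$, where $k\ge0$, if

$$\mathbf v\simeq\sum_i\theta_i\,\mathbf f_i(\mathbf p_1,\dots,\mathbf p_k). \tag{7}$$

Here the number of terms is fixed and the $\theta_i$ are arbitrary bounded random scalars. The maps $\mathbf f_i$ are determined by the data, with bounded Lipschitz constants and bounded $\mathbf f_i(\mathbf 0)$.

The proof of the main theorem uses only two properties of the algorithm.

**Property 1:** The iterates are computable.

**Property 2:** $\mathbf q_\tau$ is a regular function of $\mathbf h_0,\dots,\mathbf h_{\tau-1}$, and $\mathbf V^T\mathbf h_\tau$ is a regular function of $\mathbf V^T\mathbf q_0,\dots,\mathbf V^T\mathbf q_\tau$.

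Property 1 holds because $\mathbf\Lambda=\mathbf U\mathbf S\mathbf S^T\mathbf U^T$ is determined by the data. The first half of Property 2 is (3). The second half follows by induction on $\tau$ once (2) is written as

$$\mathbf V^T\mathbf h_\tau=\sum_{k\le\tau}\Big(\big(\kappa_{\tau k}\mathbf I-\mathbf S^T\mathbf U^T\mathbf F_{\tau k}\mathbf U\mathbf S\big)\mathbf V^T(\mathbf s_k-\mathbf x)+\mathbf S^T\mathbf U^T\mathbf F_{\tau k}\mathbf w\Big).$$

## III. Estimation of the divergence in SMP algorithms

### A. Intuition

Abbreviate $\mathbf g=\mathbf g_D(\mathbf r_t)$. For a trial value $\hat\alpha$, the method of [1] compares two estimates of the squared error of $\hat{\mathbf s}=\mathbf g-\hat\alpha\mathbf r_t$:

$$J_1(\hat\alpha)=|\hat{\mathbf s}|^2-2\langle\mathbf r_t,\hat{\mathbf s}\rangle+v_x,\qquad J_2(\hat\alpha)=|\mathbf y-\mathbf A\hat{\mathbf s}|^2-\delta v_w .$$

The first is correct when $\hat{\mathbf s}-\mathbf x$ is orthogonal to $\mathbf h_t$. The second is correct when $\mathbf A$ acts on $\hat{\mathbf s}-\mathbf x$ as it would on an independent vector. We must show that the first condition implies the second.

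Each multiplication by $\mathbf V$ creates one Gaussian direction in the signal basis, and each multiplication by $\mathbf V^T$ creates one in the singular basis. Together these directions span everything the algorithm has seen. A regular function of vectors of one kind that is orthogonal to its own inputs turns out to be orthogonal to all directions of that kind. It must therefore be of the other kind.

### B. Polynomial divergence estimator

**Theorem 1.** *Consider an SMP algorithm, or any iteration with Properties 1 and 2, under Assumptions 1–3 and (5). Let $E(\hat\alpha)=u_1+u_2\hat\alpha+u_3\hat\alpha^2$, where*

$$\begin{aligned}u_1&=|\mathbf g-\mathbf r_t|^2-v_{h_t}-|\mathbf y-\mathbf A\mathbf g|^2+\delta v_w,\\ u_2&=2\langle\mathbf r_t-\mathbf g,\mathbf r_t\rangle-2\langle\mathbf y-\mathbf A\mathbf g,\mathbf A\mathbf r_t\rangle,\\ u_3&=|\mathbf r_t|^2-|\mathbf A\mathbf r_t|^2.\end{aligned} \tag{8}$$

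*(a) $J_1(\hat\alpha)-J_2(\hat\alpha)\simeq E(\hat\alpha)$, uniformly in $\hat\alpha$.*

*(b) $E(\alpha)\simeq0$ for every bounded random scalar $\alpha$ such that*

$$\langle\mathbf h_t,\mathbf g\rangle\simeq\alpha\,v_{h_t}. \tag{9}$$

*(c) Under (6), the divergence $\alpha_t$ satisfies (9). Hence $u_1+u_2\alpha_t+u_3\alpha_t^2\to0$ almost surely.*

*Proof.* See Appendix A. ∎

Parts (a) and (c) are [1, Theorem 2]. We use $u_1$ as derived at the end of Appendix A of [1], since the statement there misplaces a factor $1/N$.

Part (b) assumes no Gaussianity, so it also covers the asymptotic reading of (6). If $\mathbf h_t\simeq\tilde{\mathbf h}_t$ and $\tilde{\mathbf h}_t$ satisfies (6), the proof of (c) gives (9) for the divergence at $\mathbf x+\tilde{\mathbf h}_t$, and hence for any scalar asymptotically equal to it.

### C. Algebraic estimator and root identification

The same argument yields Theorems 1 and 3 of [1]. Both corollaries are in the setting of Theorem 1(b), so under (6) they apply to $\alpha=\alpha_t$.

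**Corollary 1.** *Let $\bar{\mathbf r}_t$ be a combination of $\mathbf r_0,\dots,\mathbf r_{t-1}$ with fixed weights summing to one. If $\langle\mathbf r_t-\bar{\mathbf r}_t,\mathbf h_t\rangle$ has a nonzero limit almost surely, then*

$$\alpha\simeq\frac{(\mathbf r_t-\bar{\mathbf r}_t)^T\mathbf g}{(\mathbf r_t-\bar{\mathbf r}_t)^T\mathbf r_t}.$$

**Corollary 2.** *Let the linear block be (4), with $v_{q_t}>0$. Put $\psi_t=\langle\mathbf q_t,\mathbf g-\alpha\mathbf r_t-\mathbf x\rangle$ and $k_t=|\mathbf A^T\boldsymbol\mu_t|^2/\gamma_t$. Then*

$$\tfrac12E'(\alpha)\simeq\begin{cases}(1-\operatorname{tr}\mathbf\Lambda^2)(\psi_t-v_{q_t})&\text{(MF-OAMP)},\\[3pt] (v_w-v_{h_t})(\psi_t-v_{q_t})/v_{q_t}&\text{(VAMP)},\end{cases}$$

*and for CG-VAMP*

$$\tfrac12E'(\alpha)\simeq\frac{k_tv_{q_t}-\psi_t}{\gamma_tv_{q_t}}-(v_{q_t}-\psi_t)-v_w+\frac{\psi_tv_w}{\gamma_tv_{q_t}^2}\Big(\langle\mathbf w,\boldsymbol\mu_t\rangle-\delta+2\gamma_tv_{q_t}\Big).$$

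*Proof.* See Appendix B. ∎

## IV. Conclusions

The polynomial divergence identity follows from one orthogonal splitting and one lemma, applied alternately to the two blocks of the algorithm. All coordinates are taken in orthonormal bases, so they stay bounded even when the errors become linearly dependent. No perturbation argument is therefore needed. The rule proposed in [1] for choosing between the two roots rests on heuristic sign conditions for the slopes in Corollary 2, which we have not addressed.

## Appendix A

### Preliminary Lemmas

Let $\boldsymbol\xi$ be standard Gaussian in $\mathbb R^N$ or $\mathbb R^M$, independent of a bounded vector $\mathbf a$ and a bounded symmetric matrix $\mathbf D$. Then

$$\langle\boldsymbol\xi,\mathbf a\rangle\simeq0,\qquad\langle\boldsymbol\xi,\mathbf D\boldsymbol\xi\rangle\simeq\operatorname{tr}\mathbf D. \tag{10}$$

Indeed, after division by $|\mathbf a|$ or $\|\mathbf D\|$, each error has fourth moment $O(N^{-2})$, and the Borel–Cantelli lemma applies.

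Call a random subspace $\mathcal G\subset\mathbb R^N$ of fixed dimension *Gaussian* if it has an orthonormal basis $\mathbf e_i\simeq\boldsymbol\xi_i$, where the $\boldsymbol\xi_i$ are standard Gaussian vectors independent of each other and of the data. Let $\mathbf p,\mathbf p'\in_\infty\mathcal G$ be bounded, and let $\mathbf a,\mathbf D$ as above be determined by the data. Expanding $\mathbf p,\mathbf p'$ in this basis and applying (10) to each term gives

$$\langle\mathbf p,\mathbf a\rangle\simeq0,\qquad\langle\mathbf p,\mathbf D\mathbf p'\rangle\simeq\langle\mathbf p,\mathbf p'\rangle\operatorname{tr}\mathbf D. \tag{11}$$

**Lemma 1.** *Any finite list of computable vectors in $\mathbb R^N$ lies in an orthogonal sum $\mathcal H\oplus\mathcal Q$ such that $\mathcal H$ and $\mathbf V^T\mathcal Q$ are Gaussian.*

*Proof.* Compute the listed vectors, and then multiply each by $\mathbf V^T$. At the $j$-th product of this whole procedure we define a pair $\mathbf e_j$, $\mathbf e_j'=\mathbf V^T\mathbf e_j$, keeping both families orthonormal.

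- If the product is $\mathbf V^T\mathbf p$, choose $\mathbf e_j$ by Gram–Schmidt so that $\mathbf p\in\operatorname{span}(\mathbf e_1,\dots,\mathbf e_j)$. Reveal $\mathbf a_j=\mathbf V^T\mathbf e_j$, and put $\mathbf e_j$ in the basis of $\mathcal Q$.
- If the product is $\mathbf V\mathbf p$, choose $\mathbf e_j'$ by Gram–Schmidt so that $\mathbf p\in\operatorname{span}(\mathbf e_1',\dots,\mathbf e_j')$. Reveal $\mathbf a_j=\mathbf V\mathbf e_j'$, and put $\mathbf e_j=\mathbf a_j$ in the basis of $\mathcal H$.

If $\mathbf p$ is already in the earlier span, apply Gram–Schmidt to the first coordinate vector outside that span. By construction $\mathcal H\oplus\mathcal Q$ contains the list, and the two kinds of $\mathbf a_j$ form bases of $\mathbf V^T\mathcal Q$ and $\mathcal H$. The pairs determine the products by linearity. So the vector chosen at step $j$ is a function of the *past*, meaning the data and the earlier pairs.

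The first column of a Haar matrix is uniform on the sphere, and given this column, the others are a uniform orthonormal basis of its complement. It follows by induction that, given the past, $\mathbf V^T$ is a uniformly distributed isometry from $\{\mathbf e_i\}_{i<j}^\perp$ to $\{\mathbf e_i'\}_{i<j}^\perp$. For the inductive step, apply the stated fact to this isometry or its inverse, in a basis starting with the chosen vector. In particular, given the past, $\mathbf a_j$ is uniform on the unit sphere of one of these two complements.

Let $\mathbf P$ project onto that complement. Draw an independent standard Gaussian vector $\mathbf n_j$, enlarging the probability space, and set

$$\boldsymbol\xi_j=|\mathbf P\mathbf n_j|\,\mathbf a_j+(\mathbf I-\mathbf P)\mathbf n_j .$$

This replaces the direction of $\mathbf P\mathbf n_j$ by an independent uniform direction. Hence $\boldsymbol\xi_j$ is standard Gaussian given the past and $\mathbf n_1,\dots,\mathbf n_{j-1}$, so the $\boldsymbol\xi_j$ are independent of each other and of the data. Since $\mathbf I-\mathbf P$ has rank $j-1$, (10) gives $|\mathbf P\mathbf n_j|\simeq1$ and $(\mathbf I-\mathbf P)\mathbf n_j\simeq\mathbf 0$. Thus $\mathbf a_j\simeq\boldsymbol\xi_j$. ∎

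**Lemma 2.** *Let $\mathcal G$ be Gaussian, and let $\mathbf v$ be a regular function of bounded vectors $\mathbf p_1,\dots,\mathbf p_k\in_\infty\mathcal G$. If $\langle\mathbf v,\mathbf p_j\rangle\simeq0$ for all $j$, then $\mathbf\Pi_{\mathcal G}\mathbf v\simeq\mathbf 0$.*

*Proof.* Let $\mathbf e_i\simeq\boldsymbol\xi_i$, $i\le n$, be the basis of $\mathcal G$, and put $\mathbf\Xi=(\boldsymbol\xi_1,\dots,\boldsymbol\xi_n)$. For one of the maps $\mathbf f$ in (7), define

$$\Phi_N(\mathbf C,\mathbf d)=\langle\mathbf\Xi\mathbf d,\mathbf f(\mathbf\Xi\mathbf C)\rangle,\qquad\mathbf C\in\mathbb R^{n\times k},\ \mathbf d\in\mathbb R^n .$$

At a deterministic point of the closed set $\mathcal K=\{(\mathbf C,\mathbf d):\mathbf C^T\mathbf d=\mathbf 0\}$, the Gaussian vector $\mathbf\Xi\mathbf d$ is independent of $\mathbf\Xi\mathbf C$ and the data. So $\Phi_N\simeq0$ there by (10). Almost surely, this convergence holds on a countable dense subset of $\mathcal K$, and the $\Phi_N$ are Lipschitz on each bounded set, uniformly in $N$. On that event, $\Phi_N\to0$ along every bounded sequence whose limit points lie in $\mathcal K$.

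Now take the random coordinates $C_{ij}=\langle\mathbf e_i,\mathbf p_j\rangle$ and $d_i=\langle\mathbf e_i,\mathbf v\rangle$. They form such a sequence, because they are bounded and $(\mathbf C^T\mathbf d)_j=\langle\mathbf\Pi_{\mathcal G}\mathbf p_j,\mathbf v\rangle\simeq0$. Therefore

$$\langle\mathbf\Pi_{\mathcal G}\mathbf v,\mathbf f(\mathbf p_1,\dots,\mathbf p_k)\rangle\simeq\Phi_N(\mathbf C,\mathbf d)\simeq0 .$$

Summing over the terms of (7) gives $|\mathbf\Pi_{\mathcal G}\mathbf v|^2=\langle\mathbf\Pi_{\mathcal G}\mathbf v,\mathbf v\rangle\simeq0$. ∎

The last lemma is the almost sure Stein identity. It is needed only for part (c).

**Lemma 3.** *Let $\boldsymbol\xi$ be standard Gaussian in $\mathbb R^N$. Let $\mathbf f:\mathbb R^N\to\mathbb R^N$ be independent of $\boldsymbol\xi$ and $L$-Lipschitz, with $L$ fixed and $\mathbf f(\mathbf 0)$ bounded. Then $\Delta=\frac1N\nabla\cdot\mathbf f(\boldsymbol\xi)-\langle\boldsymbol\xi,\mathbf f(\boldsymbol\xi)\rangle\simeq0$.*

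*Proof.* For $|\epsilon|L\le\frac12$, the map $\boldsymbol\xi\mapsto\boldsymbol\xi+\epsilon\mathbf f(\boldsymbol\xi)$ is a bi-Lipschitz bijection. Let $\mathbf J$ be the Jacobian of $\mathbf f$, which exists almost everywhere. Changing variables in the Gaussian density gives

$$\mathbb E\Big[\,|\det(\mathbf I+\epsilon\mathbf J)|\exp\big(-N\epsilon\langle\boldsymbol\xi,\mathbf f(\boldsymbol\xi)\rangle-\tfrac12N\epsilon^2|\mathbf f(\boldsymbol\xi)|^2\big)\Big]=1 .$$

For complex $|\zeta|\le\frac12$ we have $\log|1+\zeta|\ge\operatorname{Re}\zeta-|\zeta|^2$. Applying this to the eigenvalues of $\epsilon\mathbf J$ yields $\mathbb E\,e^{NX}\le1$, where

$$X=\epsilon\Delta-\epsilon^2\big(L^2+\tfrac12|\mathbf f(\boldsymbol\xi)|^2\big).$$

By Markov's inequality and the Borel–Cantelli lemma, $\limsup_NX\le0$ almost surely. Since $\mathbf f(\boldsymbol\xi)$ is bounded, taking $\epsilon=\pm1/m$ and letting $m\to\infty$ gives $\Delta\simeq0$. ∎

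### Proof of Theorem 1

*(a)* Expanding the squares shows that

$$E(\hat\alpha)=\big(|\hat{\mathbf s}-\mathbf r_t|^2-v_{h_t}\big)-\big(|\mathbf y-\mathbf A\hat{\mathbf s}|^2-\delta v_w\big). \tag{12}$$

So $J_1-J_2-E=v_x+v_{h_t}-|\mathbf h_t-\mathbf q_0|^2$. This does not involve $\hat\alpha$ and tends to zero by (5).

*(b)* Apply Lemma 1 to $\mathbf q_0,\dots,\mathbf q_t,\mathbf h_0,\dots,\mathbf h_t,\mathbf g$. We claim that

$$\mathbf q_\tau\in_\infty\mathcal Q,\qquad\mathbf h_\tau\in_\infty\mathcal H\qquad(\tau\le t). \tag{13}$$

Suppose this holds for all indices below $\tau$, which is vacuous for $\tau=0$. By Property 2 and (5), Lemma 2 applies to $\mathbf v=\mathbf q_\tau$ and $\mathcal G=\mathcal H$. It gives $\mathbf\Pi_{\mathcal H}\mathbf q_\tau\simeq\mathbf 0$, that is, $\mathbf q_\tau\in_\infty\mathcal Q$. It then applies to $\mathbf v=\mathbf V^T\mathbf h_\tau$ and $\mathcal G=\mathbf V^T\mathcal Q$, and gives $\mathbf h_\tau\in_\infty\mathcal H$. This proves (13).

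The next error $\bar{\mathbf q}=\mathbf g-\alpha\mathbf r_t-\mathbf x$ lies in $\mathcal H\oplus\mathcal Q$ and is a regular function of $\mathbf h_t$ alone. By (5) and (9), $\langle\bar{\mathbf q},\mathbf h_t\rangle\simeq0$. One more use of Lemma 2 gives $\bar{\mathbf q}\in_\infty\mathcal Q$.

Let $\mathbf p,\mathbf p'\in_\infty\mathcal Q$ be bounded, and let $\mathbf B$ be a bounded symmetric matrix determined by the data. Applying (11) in $\mathbf V^T\mathcal Q$, with $\mathbf a=\mathbf S^T\mathbf U^T\mathbf B\mathbf w$ and $\mathbf D=\mathbf S^T\mathbf U^T\mathbf B\mathbf U\mathbf S$, gives

$$\langle\mathbf w,\mathbf B\mathbf A\mathbf p\rangle\simeq0,\qquad\langle\mathbf A\mathbf p,\mathbf B\mathbf A\mathbf p'\rangle\simeq\langle\mathbf p,\mathbf p'\rangle\operatorname{tr}(\mathbf\Lambda\mathbf B). \tag{14}$$

Take $\mathbf B=\mathbf I$ and $\mathbf p=\mathbf p'=\bar{\mathbf q}$, and note that $|\mathbf w|^2\simeq\delta v_w$. At $\hat\alpha=\alpha$, the two brackets in (12) are

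$$|\bar{\mathbf q}-\mathbf h_t|^2-v_{h_t}\simeq|\bar{\mathbf q}|^2,\qquad|\mathbf w-\mathbf A\bar{\mathbf q}|^2-\delta v_w\simeq|\bar{\mathbf q}|^2 .$$

Hence $E(\alpha)\simeq0$.

*(c)* The divergence $\alpha_t$ is bounded by the Lipschitz constant of $\mathbf g_D$. If $v_{h_t}=0$, then (9) is trivial. Otherwise it is Lemma 3 for $\boldsymbol\xi=\mathbf h_t/\sqrt{v_{h_t}}$ and $\mathbf f(\boldsymbol\xi)=\mathbf g_D(\mathbf x+\sqrt{v_{h_t}}\,\boldsymbol\xi)$. ∎

## Appendix B

### Proof of Corollary 1

The vector $\mathbf p=\mathbf r_t-\bar{\mathbf r}_t$ is a combination of the $\mathbf h_\tau$, so $\mathbf p\in_\infty\mathcal H$. Both $\mathbf x$ and $\mathbf g-\alpha\mathbf r_t=\bar{\mathbf q}+\mathbf x$ lie asymptotically in $\mathcal Q$. Thus $\langle\mathbf p,\mathbf g\rangle\simeq\alpha\langle\mathbf p,\mathbf r_t\rangle$, and $\langle\mathbf p,\mathbf r_t\rangle\simeq\langle\mathbf p,\mathbf h_t\rangle$ has a nonzero limit. Dividing gives the claim. ∎

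### Proof of Corollary 2

We drop the index $t$. By linearity, (14) and $\langle\mathbf w,\mathbf B\mathbf w\rangle\simeq v_w\operatorname{tr}\mathbf B$ hold for any product $\mathbf B$ of filters, although the coefficients are random. Differentiating (12) gives

$$\tfrac12E'(\alpha)=\langle\mathbf r,\mathbf h-\bar{\mathbf q}\rangle-\langle\mathbf A\mathbf r,\mathbf w-\mathbf A\bar{\mathbf q}\rangle .$$

Write $\mathbf r=\mathbf x+\mathbf h$. The contribution of $\mathbf x$ vanishes in the limit by (13) and (14). For the contribution of $\mathbf h$, substitute $\mathbf A\mathbf h=\mathbf A\mathbf q+\gamma^{-1}\mathbf\Lambda\mathbf F\mathbf z$, where $\mathbf z=\mathbf w-\mathbf A\mathbf q$. This yields

$$\tfrac12E'(\alpha)\simeq v_h-v_w+\psi\big(1-\gamma^{-1}\operatorname{tr}(\mathbf\Lambda^2\mathbf F)\big). \tag{15}$$

The same rules give $\langle\mathbf z,\mathbf B\mathbf z\rangle\simeq\operatorname{tr}(\mathbf W\mathbf B)$ and $\langle\mathbf A\mathbf q,\boldsymbol\mu\rangle\simeq-\gamma v_q$. Consequently

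$$\gamma k\simeq\operatorname{tr}(\mathbf W\mathbf\Lambda\mathbf F^2),\qquad v_h\simeq|\mathbf q+\gamma^{-1}\mathbf A^T\boldsymbol\mu|^2\simeq k/\gamma-v_q .$$

*MF-OAMP.* Here $\mathbf F=\mathbf I$, $\gamma=1$ and $k\simeq v_w+v_q\operatorname{tr}\mathbf\Lambda^2$.

*VAMP.* Here $\mathbf W\mathbf F=\mathbf I$, so $k\simeq1$ and $v_q\operatorname{tr}(\mathbf\Lambda^2\mathbf F)\simeq1-v_w\gamma$.

*CG-VAMP.* The CG residual $\mathbf z-\mathbf W\boldsymbol\mu$ is orthogonal to the initial residual $\mathbf z$. Hence $\operatorname{tr}(\mathbf W^2\mathbf F)\simeq\operatorname{tr}\mathbf W=\delta v_w+v_q$. Expanding $\mathbf W^2$ and using $\langle\mathbf w,\boldsymbol\mu\rangle\simeq v_w\operatorname{tr}\mathbf F$, we obtain

$$v_q^2\operatorname{tr}(\mathbf\Lambda^2\mathbf F)\simeq v_q+\delta v_w-v_w\langle\mathbf w,\boldsymbol\mu\rangle-2v_wv_q\gamma .$$

Substituting each case into (15) gives the three formulas. ∎
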